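# The Price of Composition in PAC-Bayes: Lower bounds for parallel persistence layers under distribution-free priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The compositional PAC-Bayes framework of Brilliantov, Souza and Garg certifies $k$ sub-models joined in parallel by adding up their KL terms. We study how far this addition can be improved. Our setting is binary classification with scalar sub-models, a fixed aggregator, and any prior that does not depend on the data distribution.

First, we show that addition can be unavoidable for PAC-Bayes even when it is statistically unnecessary. For every $\xi>0$ and all large $k$, we construct an $O_\xi(1/k)$-Lipschitz aggregator with two properties. Its composition with *any* sub-models of bounded complexity satisfies a margin bound independent of $k$. Yet when it combines $k$ PersLay units, every prior must pay a $1-\xi$ fraction of the full sum to reach zero error on some distribution with margin one.

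Second, for every aggregator on a finite alphabet, we determine the optimal worst-case KL term, including its leading constant, as the sub-models grow in complexity. It is attained by randomly dropping sub-models, and PersLay units are a worst case.

## 1 Introduction

Models in graph learning are often assembled from parts. A typical design runs graph neural networks (GNNs) and persistence layers side by side and merges their outputs. A generalization theory for such designs should turn guarantees for the parts into a guarantee for the whole.

Brilliantov, Souza and Garg [3] give such a theory. They bound the effect of weight perturbations on GNNs and on PersLay [4], a learnable vectorization of persistence diagrams. Their Lemmas 4 and 6 then handle any number of sub-models joined by a Lipschitz aggregator. The posterior perturbs the sub-models independently, so its Kullback–Leibler (KL) divergence from the prior is the sum of the individual divergences.

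This sum is sometimes wasteful. An average of $k$ predictors can be approximated by a small random subset of them, which yields bounds independent of $k$ [13, 20]. Two questions follow. If an aggregator generalizes independently of $k$ whatever sub-models it receives, can a better prior and posterior always prove this? And is there any way to beat the sum other than discarding sub-models?

We answer the first question negatively, already for sub-models with two parameter values each. For the second, discarding is optimal to leading order in the worst case, provided the sub-models have finitely many output values and are sufficiently complex. Both results allow arbitrary posteriors over arbitrary classifiers. Both require a prior that is independent of the data distribution, as the priors in [3] are.

Table 1: Overview of the results. Each sub-model has KL budget $b$, and $q$ is the expected number of sub-models that must be kept to predict the aggregator's sign.

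| **Section 3: Additivity without statistical cost** | |
| --- | --- |
| An aggregator whose margin bound is independent of $k$ for all sub-models | Thm. 1(a) |
| KL at least $(1-2\varepsilon-\xi)kb$ for error $\varepsilon$ with the same aggregator | Thm. 1(b) |
| **Section 4: Optimal compositional PAC-Bayes** | |
| Upper and lower bounds for any aggregator and unequal budgets | Thm. 2 |
| Optimal KL $(1-o(1))qb$ for a fixed alphabet and $b\gg\ln(q+2)$ | Cor. 1 |

**Our main contributions** are:

(Separation) We show that the sum of KL terms cannot be reduced by any fixed fraction in general, even among Lipschitz aggregators that always generalize independently of $k$.

(Characterization) For large budgets, we identify the best PAC-Bayes rule for parallel composition with a query complexity of the aggregator.

## 2 Preliminaries

This section defines the composed models and the quantity that we bound.

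**Notation.** Labels lie in $\{\pm1\}$, and $[n]=\{1,\dots,n\}$. For $h:\mathcal X\to\mathbb R$, let $L_{\mathcal D,\gamma}(h)=\mathbb P_{(x,y)\sim\mathcal D}[yh(x)\le\gamma]$. Its empirical version on an i.i.d. sample $\mathcal S$ of size $m$ is $\hat L_{\mathcal S,\gamma}(h)$. We make the usual measurability assumptions.

Priors $P$ and posteriors $Q$ are distributions over classifiers $\phi:\mathcal X\to\{\pm1\}$, and $L_{\mathcal D}(Q)$ is the expected error of $\phi\sim Q$. Passing from parameters to classifiers cannot increase KL, so our lower bounds also cover distributions over parameters. For any event $E$, data processing gives

$$\mathrm{KL}(Q\|P)\ \ge\ Q(E)\ln\frac1{P(E)}-\ln2. \tag{1}$$

**Parallel composition.** A *branch* is a class $\mathcal F_i$ of maps $\mathcal X\to[0,1]$. An *aggregator* $g:[0,1]^k\to\mathbb R$ defines the class

$$\mathcal H=\{x\mapsto g(f_1(x),\dots,f_k(x)) : f_i\in\mathcal F_i\}.$$

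We call $g$ *$A$-Lipschitz* if $|g(z)-g(z')|\le A\sum_i|z_i-z_i'|$. Lemma 6 of [3] assumes this condition and $g(0)=0$. The mean has $A=1/k$.

**Budgets.** A branch has *budget $b$ at tolerance $\tau$* if there is a list of at most $e^b$ maps $\mathcal X\to[0,1]$ that approximates each member within $\tau$ in the supremum norm.

Perturbation analyses such as Lemma 2 of [3] supply budgets. Suppose that, for one prior, each member has a posterior of divergence at most $D$ that stays within $\tau/2$ of it with probability at least $1/2$. By (1), the $\tau/2$-ball around each member has prior mass at least $e^{-2D}/4$. A maximal family with pairwise distances above $\tau$ then gives budget $2D+\ln4$. Conversely, under the uniform prior on a list, each entry costs at most $b$.

**PersLay branches.** A PersLay unit with constant weights, the triangle transformation and maximum pooling computes

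$$f_t(G)=\max_{p\in\mathrm{Dg}(G)}\ \max\{0,\ p_2-|t-p_1|\}.$$

Here $\mathrm{Dg}(G)$ is the set of finite pairs in the $0$-dimensional persistence diagram of a fixed vertex filtration. These units are among the layers treated in Corollary 1 of [3].

Such a unit can read a table. Given $N_1,\dots,N_k$, Appendix A provides positions $t_{i,j}$ and, for each tuple $T$ of tables $T_i:[N_i]\to[0,1]$, an attributed tree $G_T$ such that

$$f_{t_{i,j}}(G_T)=T_i(j). \tag{2}$$

The *PersLay branches with $N_1,\dots,N_k$ positions* are $\mathcal F_i=\{f_{t_{i,j}}:j\in[N_i]\}$, acting on these trees. Branch $i$ has budget $\ln N_i$ at tolerance $0$. We identify $G_T$ with $T$ and write

$$T(a)=(T_1(a_1),\dots,T_k(a_k)),\qquad h_a(T)=g(T(a)).$$

Allowing more values of $t$ only enlarges the class, so our lower bounds persist.

**PAC-Bayes cost.** For a fixed margin $\gamma\ge0$, define

$$\kappa_\varepsilon(\mathcal H)=\inf_P\ \sup_{\substack{h\in\mathcal H,\ \mathcal D:\\ L_{\mathcal D,\gamma}(h)=0}}\ \ \inf_{Q:\ L_{\mathcal D}(Q)\le\varepsilon}\mathrm{KL}(Q\|P).$$

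The posterior may depend on $\mathcal D$, so a lower bound on $\kappa_\varepsilon$ applies to every learning algorithm. A bound with complexity term of order $\mathrm{KL}/m$ or $\sqrt{\mathrm{KL}/m}$ needs $m=\Omega(\kappa_\varepsilon)$ to certify error $\varepsilon$ on all these distributions.

This also covers the deterministic margin bounds of [3, 14, 18]. Suppose a perturbation of divergence $D$ stays within $\gamma/4$ of $h$ with probability at least $1/2$. The prior conditioned on that event has zero error and, by (1), divergence at most $2D+\ln4$.

For our upper bound on the generalization gap we use covering numbers. Let $\mathcal N(\alpha,u)$ be the largest number of members of $\mathcal H$ needed to approximate all of $\mathcal H$, with error less than $\alpha$, on a set of $u$ inputs.

**Lemma 1** (Anthony and Bartlett [1, Theorem 10.1]). *For $\gamma>0$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

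$$L_{\mathcal D,0}(h)\le\hat L_{\mathcal S,\gamma}(h)+\sqrt{\frac{8\ln\big(2\,\mathcal N(\gamma/4,2m)/\delta\big)}{m}}.$$

This form counts ties as errors. It follows by applying the cited theorem to $(x,y)\mapsto yh(x)-\gamma/2$, with a constant positive label and margin $\gamma/2$.

## 3 Additivity without statistical cost

Our first result gives an aggregator whose Lipschitz constant is of the same order as that of the mean. Like the mean, it generalizes independently of $k$. Its PAC-Bayes cost is nevertheless almost the largest possible.

**Theorem 1.** *For every $\xi\in(0,1)$ there is a constant $C$ with the following property. For every $k\ge C$ there is a $(C/k)$-Lipschitz aggregator $g:[0,1]^k\to[-1,1]$ with $g(0)=0$ such that:*

*(a) Let $\gamma\in(0,1)$ and $b\ge\ln2$. Take any $k$ branches, on any domain, each with budget $b$ at tolerance $\gamma/C$. For every $\mathcal D$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

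$$L_{\mathcal D,0}(h)\le\hat L_{\mathcal S,\gamma}(h)+C\sqrt{\frac{\gamma^{-2}\,b\,(b+\ln m)+\ln(1/\delta)}{m}}. \tag{3}$$

*(b) Take the PersLay branches with $N\ge2$ positions each, and let $b=\ln N$. For every prior $P$ there are $h\in\mathcal H$ and $\mathcal D$, with $yh(x)=1$ almost surely, such that every posterior $Q$ satisfies*

$$\mathrm{KL}(Q\|P)\ \ge\ \big(1-2L_{\mathcal D}(Q)-\xi\big)\,kb. \tag{4}$$

*Proof sketch.* We choose a random binary code of rate close to one and label its words randomly. The aggregator equals the label at each codeword and vanishes away from the code. Because the labels have small Fourier coefficients, any one classifier correlates with very few of the $N^k$ hypotheses. This gives (b).

For (a), we show that the outputs of $v$ hypotheses on $u$ inputs come close to only $O(ue^b+vb)$ distinct codewords, although there are $uv$ outputs. Hence, on a given sample, there is a short shared list of codewords, and each hypothesis comes close to only $O(b)$ words outside it. A few sampled branches then suffice to estimate the distances to all relevant words. The full proof is in Appendix B. □

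**Discussion.** Inequality (4) is sharp up to $\xi kb$ at every error level. For any aggregator, one can use the true hypothesis with probability $1-2\varepsilon$ and flip a coin otherwise; see Theorem 2(a). Therefore, for the class in (b), with $\gamma<1$ and $\varepsilon\le1/2$,

$$(1-2\varepsilon-\xi)\,kb\ \le\ \kappa_\varepsilon(\mathcal H)\ \le\ (1-2\varepsilon)\,kb.$$

For $N=2$, minimizing the empirical margin loss learns the distributions in (b) to any fixed accuracy from $O(1)$ samples. A PAC-Bayes certificate needs $\Omega(k)$ samples.

**The Lipschitz constant alone does not imply (a).** By the Gilbert–Varshamov bound, for large $k$ and $n=\lfloor k/5\rfloor$ there is a linear code $E:\mathbb F_2^n\times\mathbb F_2^n\to\{0,1\}^k$ of relative distance above $1/10$. Label each nonzero word $E(u,v)$ by $(-1)^{\langle u,v\rangle}$, and define $g$ by formula (7) of Appendix B with $\rho=1/10$. This aggregator is $(20/k)$-Lipschitz.

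Index two positions per branch by $\{0,1\}$, and let $T^j_i(a_i)=a_i\oplus E(0,e_j)_i$, where $e_j$ is the $j$th basis vector. For $a=E(u,0)$ we get $h_a(T^j)=(-1)^{u_j}$. This class shatters $\Omega(k)$ inputs with margin one.

## 4 Optimal compositional PAC-Bayes

We now compute the PAC-Bayes cost of an arbitrary aggregator. No continuity is needed.

Fix $g$, a margin $\gamma\ge0$, and an alphabet $\Sigma\subset[0,1]$ of finite size $s\ge2$. Let $\mathcal Z=\{z\in\Sigma^k:|g(z)|>\gamma\}$, and assume that $g$ takes both signs on $\mathcal Z$.

A *dropout rule* is a distribution over pairs $(J,\pi)$, where $J\subseteq[k]$ is the set of branches kept and $\pi:\Sigma^J\to\{\pm1\}$. It has *error $\varepsilon$* if

$$\mathbb P[\pi(z_J)\ne\operatorname{sign}g(z)]\le\varepsilon\qquad\text{for every }z\in\mathcal Z.$$

For nonnegative costs $\mathbf b=(b_1,\dots,b_k)$, let $q_\varepsilon(\mathbf b)$ be the minimum of $\mathbb E\sum_{i\in J}b_i$ over such rules. This is a weighted non-adaptive randomized query complexity, and it is the value of a finite linear program.

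**Theorem 2.** *Let $\varepsilon\in[0,1/2]$ and $b_i=\ln N_i$.*

*(a) If branch $i$ consists of at most $N_i$ maps into $\Sigma$, then $\kappa_\varepsilon(\mathcal H)\le q_\varepsilon(\mathbf b)$. More precisely, there is one prior under which each $h\in\mathcal H$ has a posterior $Q_h$ of divergence at most $q_\varepsilon(\mathbf b)$, with $L_{\mathcal D}(Q_h)\le L_{\mathcal D,\gamma}(h)+\varepsilon$ for all $\mathcal D$.*

*(b) Suppose that $s$ divides each $N_i$. For the PersLay branches with $N_1,\dots,N_k$ positions on $\Sigma$-valued tables, and every $\eta\in(0,1)$,*

$$\kappa_\varepsilon(\mathcal H)\ \ge\ q_{\varepsilon+\eta}\big((\mathbf b-\Delta)_+\big)-2,\qquad \Delta=\ln\frac{864\,s\,(q_\varepsilon(\mathbf b)+3)}{\eta^3}. \tag{5}$$

*The subtraction and the positive part are coordinatewise.*

*Proof sketch.* For (a), the prior samples the dropout rule, and the posterior specifies only the branches kept.

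For (b), draw $a$ uniformly and draw a classifier from its posterior. We split the conditional law of $a$ into pieces. On each piece, some positions are fixed and the others are well spread. Fixing position $i$ uses at least $b_i-\Delta$ of the divergence. A smoothing inequality (Lemma 4) shows that the tables of the other branches are almost independent of those branches' outputs. They can therefore be replaced by random tables, which turns the posterior into a dropout rule. The full proof is in Appendices C and D. □

With equal budgets, the two bounds agree to leading order.

**Corollary 1.** *Let $\varepsilon\in(0,1/2)$ and $q=q_\varepsilon(1,\dots,1)$. In Theorem 2(b), suppose that all $b_i$ equal $b$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$q\,\Big(b-C_\varepsilon\ln\big(s(b+2)(q+2)\big)\Big)\ \le\ \kappa_\varepsilon(\mathcal H)\ \le\ q\,b. \tag{6}$$

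The correction in (6) depends on $k$ only through $q$. If $q$ and $s$ stay bounded, one sufficiently large budget makes (6) nearly tight for all $k$.

**Applying Corollary 1 to standard aggregators.** Table 2 lists two examples, proved in Appendix E. The mean saves all but $O(\gamma^{-2})$ branches. Order statistics, including the median, save nothing beyond the trivial factor $1-2\varepsilon$.

Table 2: The factor $q$ for $\Sigma=\{0,1\}$ and fixed $\varepsilon\in(0,1/2)$.

| Aggregator $g(z)$ | Margin | $q$ |
| --- | --- | --- |
| $\frac1k\sum_iz_i-\frac12$ | $0<\gamma\le\frac14$ | $\Theta_\varepsilon(\min\{k,\gamma^{-2}\})$ |
| ($j$th largest $z_i$) $-\frac12$ | $0\le\gamma<\frac12$ | $(1-2\varepsilon)k$ |

Part (a) also applies to real-valued branches, such as GNNs, after rounding their lists to a grid $\Sigma$. If $g$ is $A$-Lipschitz and the total approximation error per branch is $\tau$, the margin changes by at most $Ak\tau$.

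## 5 Related Works

**Generalization of composed models.** The perturbation method of Neyshabur et al. [18] was adapted to GNNs by Liao et al. [14] and to persistence layers and compositions in [3]. Yi [21] refines it using graph structure. Hacquard et al. [10] give complexity bounds for classifiers of measures, including persistence diagrams. Attias and Kontorovich [2] bound the fat-shattering dimension of $k$-fold aggregations in terms of the sum of the components' dimensions.

The subsampling idea in Theorem 2(a) is due to Schapire et al. [20], with PAC-Bayes versions in [13, 17]. Grønlund et al. [9] prove lower bounds for voting classifiers. Our contribution in Theorem 2 is the converse for every aggregator.

**Limits of PAC-Bayes.** Livni and Moran [15] show that PAC-Bayes cannot explain the learnability of thresholds. Their result covers distribution-dependent priors, which ours do not. Picard-Weibel et al. [19] stress that a good certificate requires prior mass on good predictors. Feldman and Xiao [6] relate the corresponding prior-mass dimension to one-way communication, and separate it from VC dimension for particular classes.

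Gaps between prior mass and sample complexity are therefore known. To our knowledge, Theorem 1 is new in two respects. Its upper bound holds for one Lipschitz aggregator and *all* choices of branches. Its lower bound is almost the entire description length of the model, at constant margin.

**Techniques.** The proof of Theorem 1(b) is a spectral argument in the style of Chor and Goldreich [5]. Lemma 2 follows the principle that random sets contain no large structured subsets, as in Green [8].

Theorem 2(b) is a one-way lifting theorem, and it uses the density-restoring partition of Göös, Pitassi and Watson [7]. Their theorem handles two-way protocols, with tables of size polynomial in $k$ and a constant-factor loss. Mande, Sanyal and Sherif [16] prove one-way lifting with constant-size gadgets, for deterministic protocols or for total functions. Our setting needs both randomization and partial functions. The first two steps of Lemma 4 are a version of global hypercontractivity, due to Keevash et al. [11] and Keller et al. [12].

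## 6 Conclusion, Broader Implications, and Limitations

For sufficiently complex branches, the only leading-order saving available to a general PAC-Bayes rule for parallel composition comes from dropping branches. Generalization can have other causes. Theorem 1 exhibits one that a distribution-free prior cannot exploit: on any given sample, the model comes close to few distinct codewords.

Our lower bounds do not cover priors fitted to the distribution or to held-out data. They are stated in terms of budgets, and do not assert that the particular norm expressions in [3] are tight. The aggregator in Theorem 1 is obtained by a random construction, and we do not give a small network that computes it. We do not know whether the quadratic dependence on $b$ in (3) is necessary. Finally, Theorem 2(b) gives no information when all budgets are below $\Delta$, whereas Theorem 1(b) holds for every $N\ge2$.

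## A Model descriptions

Choose distinct numbers $t_{i,j}\in\{-2,-4,-6,\dots\}$ for $i\in[k]$ and $j\in[N_i]$. The tree $G_T$ has a root whose attribute is smaller than all of them. For each $(i,j)$, attach a path root $-\,v_{i,j}-v'_{i,j}$. Give $v_{i,j}$ the attribute $T_i(j)$ and give $v'_{i,j}$ the attribute $t_{i,j}$.

In the sublevel filtration of the attributes, $v'_{i,j}$ creates a component at $t_{i,j}$. This component merges into the root's component at $T_i(j)$. The finite persistence pairs are therefore exactly $(t_{i,j},T_i(j))$.

At $t=t_{i,j}$, the triangle of this pair has value $T_i(j)$. All other triangles vanish, since their centers are at distance at least $2$ and their heights are at most $1$. This proves (2).

## B Proof of Theorem 1

Let $H$ be the binary entropy in bits, and let $d(z,z')=\frac1k\sum_i|z_i-z'_i|$. A ball of radius $r\le1/2$ in $\{0,1\}^k$ contains at most $2^{H(r)k}$ strings. Fix $\theta\in(0,1/6)$ and $\rho\in(0,1/4)$ with

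$$6\theta+H(3\theta)\le\xi/4,\qquad H(2\rho)\le\theta/4,$$

and put $K=4/\theta$. Throughout, $k$ is sufficiently large in terms of $\xi$. For $I\subseteq[k]$, write $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$.

### B.1 The aggregator

**Lemma 2.** *There are a set $\mathcal C\subset\{0,1\}^k$ and labels $\ell:\mathcal C\to\{\pm1\}$ with the following properties.*

1. *$|\mathcal C|\ge2^{(1-2\theta)k}$, and the words of $\mathcal C$ are at distance greater than $\rho$ from each other and from $0$.*
2. *$\big|\sum_{c\in\mathcal C}\ell(c)\chi_I(c)\big|\le2\sqrt{k|\mathcal C|}$ for all $I\subseteq[k]$.*
3. *Let $N\ge2$, $v\ge1$ and $1\le u\le2^{\theta k/4}/e$. Let $T^1,\dots,T^u$ be $k$-tuples of tables $[N]\to\{0,1\}$, and let $a^1,\dots,a^v\in[N]^k$. Then fewer than $K(uN+v\log_2N)$ words of $\mathcal C$ lie within distance $2\rho$ of the set $\{T^j(a^l):j\in[u],\,l\in[v]\}$.*

*Proof.* Include each string in a set $\mathcal C_0$ independently with probability $2^{-\theta k}$.

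Fix the data in property 3, and put $w=uN+v\log_2N$ and $R=Kw$. The number $X$ of words of $\mathcal C_0$ in the stated neighborhood is binomial, with mean at most $uv2^{-3\theta k/4}$. Since $R\ge v$, the Chernoff bound gives

$$\mathbb P[X\ge R]\le\Big(\frac{e\,\mathbb EX}{R}\Big)^R\le2^{-\theta kR/2}=2^{-2kw}.$$

For given $u,v,N$, there are $2^{kuN}N^{kv}=2^{kw}$ choices of tables and index vectors. Also $w\ge u+(N-1)+v$. So property 3 fails for $\mathcal C_0$ with probability at most

$$\sum_{u,v\ge1,\ N\ge2}2^{-k(u+N-1+v)}=(2^k-1)^{-3}.$$

By Chebyshev's inequality, $|\mathcal C_0|\ge2^{(1-\theta)k-1}$ with probability tending to one. Fix a set $\mathcal C_0$ with both properties.

Let $\mathcal C$ be a maximal subset of $\mathcal C_0$ with the separation required in property 1. The $\rho$-balls around $\mathcal C\cup\{0\}$ cover $\mathcal C_0$, so $|\mathcal C|+1\ge2^{(1-5\theta/4)k-1}$. This gives property 1, and property 3 passes to subsets.

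Finally, choose the labels independently and uniformly. By Hoeffding's inequality, property 2 fails with probability at most $2^k\cdot2e^{-2k}<1$. □

Let $\psi(r)=\max\{0,1-r/\rho\}$, and define

$$g(z)=\max_{c\in\mathcal C:\ \ell(c)=1}\psi(d(z,c))\ -\max_{c\in\mathcal C:\ \ell(c)=-1}\psi(d(z,c)), \tag{7}$$

where an empty maximum is $0$. This function takes values in $[-1,1]$ and is $2/(\rho k)$-Lipschitz. By property 1, $g(0)=0$ and $g(c)=\ell(c)$ for every $c\in\mathcal C$.

### B.2 The generalization bound

**Lemma 3.** *Let $N\ge2$ and $\alpha\in(0,1)$. Take any maps $f_{i,j}:\mathcal X\to[0,1]$ for $i\in[k]$ and $j\in[N]$, and let $h_a=g(f_{1,a_1},\dots,f_{k,a_k})$. On any $u$ inputs, the family $\{h_a\}$ has an $\alpha$-cover in the supremum norm whose logarithmic size is*

$$O_\xi\big(\alpha^{-2}\ln N\cdot\ln(uN)\big).$$

*Proof.* If $u>2^{\theta k/4}/e$, use the whole family, since $k\ln N\le K\log_2(eu)\ln N$. So assume $u\le2^{\theta k/4}/e$. Call the inputs $x^1,\dots,x^u$, and write $\beta=\log_2N$ and $z^{j,a}=(f_{i,a_i}(x^j))_{i\in[k]}$.

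**A shared list.** Let $\Lambda_a$ be the set of codewords within distance $\rho$ of some $z^{j,a}$, $j\in[u]$. Rounding each coordinate to the nearest element of $\{0,1\}$ at most doubles the distance to a binary word. Property 3, applied to the rounded tables, therefore gives

$$|\Lambda_{a^1}\cup\dots\cup\Lambda_{a^v}|<K(uN+v\beta)\qquad\text{for all }a^1,\dots,a^v.$$

Start with $\Lambda=\emptyset$. While some $a$ has $|\Lambda_a\setminus\Lambda|>2K\beta$, add $\Lambda_a$ to $\Lambda$. After $v\ge1$ steps we have $2K\beta v<K(uN+v\beta)$, and hence $v\beta<uN$. The process thus stops with

$$|\Lambda|\le2KuN,\qquad|\Lambda_a\setminus\Lambda|\le2K\beta\quad\text{for every }a.$$

In particular, $|\Lambda\cup\Lambda_a|\le4KuN$.

**Sampling branches.** Draw $i_1,\dots,i_n$ independently and uniformly from $[k]$, where

$$n=\big\lceil8(\rho\alpha)^{-2}\ln(16Ku^2N)\big\rceil.$$

Put $\hat d(z,c)=\frac1n\sum_{l}|z_{i_l}-c_{i_l}|$. Call the draw *good for $a$* if

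$$|\hat d(z^{j,a},c)-d(z^{j,a},c)|\le\rho\alpha/4\qquad\text{for all }j\in[u],\ c\in\Lambda\cup\Lambda_a.$$

By Hoeffding's inequality, this fails for a given $a$ with probability at most $8Ku^2Ne^{-n\rho^2\alpha^2/8}\le1/2$.

When evaluating (7) at $z^{j,a}$, we may restrict both maxima to $\Lambda\cup\Lambda_a$, since all other words contribute zero. If the draw is good for $a$, replacing $d$ by $\hat d$ in these restricted maxima changes $g(z^{j,a})$ by at most $\alpha/2$.

Given the draw, the resulting $u$ estimates are determined by the following *description* of $a$:

- the positions $a_{i_1},\dots,a_{i_n}$;
- the label and the $n$ sampled bits of each word in $\Lambda_a\setminus\Lambda$.

There are at most $N^n(2^{n+1}+1)^{2K\beta}\le N^{n+2K(n+2)}$ descriptions.

**Counting.** Take a maximal family of hypotheses whose pairwise distances on the inputs exceed $\alpha$. It is an $\alpha$-cover. Some draw is good for at least half of its members. These members have distinct descriptions, because two with the same description would be within $\alpha$ of each other. The family therefore has at most $2N^{n+2K(n+2)}$ members. □

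*Proof of Theorem 1(a).* Take $C\ge64/\rho$. Pad all lists to length $N=\lfloor e^b\rfloor\ge2$. Replacing each branch function by its list entry changes $h$ by at most $(2/\rho)(\gamma/C)\le\gamma/32$.

Apply Lemma 3 with $\alpha=\gamma/16$ and $u=2m$. This covers $\mathcal H$ by balls of radius $3\gamma/32$. Choosing one member of $\mathcal H$ in each ball that meets it gives a cover with error at most $3\gamma/16<\gamma/4$. Thus

$$\ln\mathcal N(\gamma/4,2m)=O_\xi\big(\gamma^{-2}b(b+\ln m)\big).$$

Lemma 1 now gives (3), after enlarging $C$. □

### B.3 The lower bound on KL

*Proof of Theorem 1(b).* For $a\in[N]^k$, define $\mathcal D_a$ as follows. Draw $c$ uniformly from $\mathcal C$, set $y=\ell(c)$, and draw binary tables $T$ uniformly subject to $T(a)=c$. Then $yh_a(T)=1$ almost surely.

**Correlations.** Let $\mu(c)=\ell(c)/|\mathcal C|$ on $\mathcal C$ and $\mu=0$ elsewhere. Put $\hat\mu(I)=\sum_c\mu(c)\chi_I(c)$ and

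$$F_a(T)=2^k\mu(T(a))=\sum_{I\subseteq[k]}\hat\mu(I)\chi_I(T(a)).$$

With inner products taken under uniformly random tables, every classifier $\phi$ satisfies

$$\mathbb E_{\mathcal D_a}[y\phi(T)]=\langle\phi,F_a\rangle.$$

The product $\chi_I(T(a))\chi_{I'}(T(a'))$ has mean one if $I=I'$ and $a_I=a'_I$, and mean zero otherwise. Let $\mathrm{dist}(a,a')$ count the coordinates where $a$ and $a'$ differ. Properties 1 and 2 give

$$\langle F_a,F_{a'}\rangle=\sum_{I:\ a_I=a'_I}\hat\mu(I)^2\le4k\,2^{2\theta k-\mathrm{dist}(a,a')}.$$

**Each classifier fits few hypotheses.** Let $W_\phi=\{a:\langle\phi,F_a\rangle\ge\xi/4\}$, and suppose it is nonempty. For each $a$, at most $V=2^{H(3\theta)k}N^{3\theta k}$ vectors $a'$ have $\mathrm{dist}(a,a')\le3\theta k$. By Cauchy–Schwarz,

$$\frac{\xi^2}{16}\le\Big\|\frac1{|W_\phi|}\sum_{a\in W_\phi}F_a\Big\|_2^2\le4k\,2^{2\theta k}\Big(2^{-3\theta k}+\frac V{|W_\phi|}\Big).$$

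For large $k$ we have $4k2^{-\theta k}\le\xi^2/32$. Since $N\ge2$, it follows that

$$|W_\phi|\le2^{3\theta k}V\le N^{(6\theta+H(3\theta))k}\le N^{\xi k/4}.$$

**Choosing the distribution.** Let $E_a=\{\phi:a\in W_\phi\}$. The average of $P(E_a)$ over $a\in[N]^k$ is at most $N^{-(1-\xi/4)k}$. Fix an $a$ for which $P(E_a)$ is at most this value.

Every posterior satisfies

$$1-2L_{\mathcal D_a}(Q)=\mathbb E_{\phi\sim Q}\langle\phi,F_a\rangle\le Q(E_a)+\xi/4.$$

Using (1), together with $Q(E_a)\le1$ and $\ln2\le\xi kb/4$, we obtain

$$\mathrm{KL}(Q\|P)\ge Q(E_a)(1-\xi/4)kb-\ln2\ge\big(1-2L_{\mathcal D_a}(Q)-\xi\big)kb.\qquad\square$$

## C Smoothing analysis

Give $\prod_{i\le n}[N_i]$ the uniform measure, and let $\mathbb E_i$ denote averaging over coordinate $i$. For $\lambda_i\in(0,1]$, define the noise operator

$$\mathsf R=\bigotimes_i\big(\mathbb E_i+\lambda_i(\mathrm{Id}-\mathbb E_i)\big).$$

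On a function of fewer coordinates, $\mathsf R$ acts through the factors for those coordinates. We write $r^I=\prod_{i\in I}r_i$.

**Lemma 4.** *Let $p\ge2$, $r_i\ge1$ and $p\lambda_ir_i\le1/16$ for all $i$. Suppose that $0\le f\le e^B$, and that $\mathbb E[f\mid a_I]\le r^I$ everywhere for every $I\subseteq[n]$, including $I=\emptyset$. Then*

$$\langle f,\mathsf Rf\rangle\le e^{2B/p}.$$

*Proof.* For a function $F$ with values in a Euclidean space, put $\|F\|_\lambda^2=\langle F,\mathsf RF\rangle$. This defines a norm, since $\mathsf R$ is positive definite.

Let $\partial_{i,\alpha}F=F|_{a_i=\alpha}-\mathbb E_iF$, viewed as a function of the other coordinates. Let $\partial_{I,\alpha}$ be the composition of the operators $\partial_{i,\alpha_i}$ over $i\in I$. By orthogonality,

$$\|F\|_\lambda^2=\|\mathbb E_iF\|_\lambda^2+\lambda_i\,\mathbb E_\alpha\|\partial_{i,\alpha}F\|_\lambda^2. \tag{8}$$

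**Step 1: one variable.** The Hessian of $v\mapsto|v|^p$ has norm at most $p^2|v|^{p-2}$. Hence

$$|v+w|^p\le|v|^p+p|v|^{p-2}\langle v,w\rangle+\tfrac{p^2}2(|v|+|w|)^{p-2}|w|^2.$$

If $|w|\le|v|/p$, the last term is at most $\frac{ep^2}2|v|^{p-2}|w|^2$. Otherwise it is at most $(2p|w|)^p$. By convexity, we also have $|v|^p+\frac p2|v|^{p-2}t\le(|v|^2+t)^{p/2}$ for $t\ge0$.

Take $w=\lambda X$, where $X$ has mean zero and $p\lambda\le1/16$. Since $ep\lambda^2\le\lambda/2$, we get

$$\mathbb E|v+\lambda X|^p\le\big(|v|^2+\tfrac\lambda2\mathbb E|X|^2\big)^{p/2}+(2p\lambda)^p\,\mathbb E|X|^p. \tag{9}$$

**Step 2: tensorization.** We claim that if $\|\partial_{I,\alpha}F\|_\lambda\le M2^{|I|}r^I$ for all $I$ and $\alpha$, then

$$\mathbb E|\mathsf RF|^p\le M^{p-2}\|F\|_\lambda^2. \tag{10}$$

We use induction on the number of coordinates, for all Euclidean target spaces at once. With no coordinates, the claim follows from $|F|\le M$. For the inductive step, define the function of $n-1$ coordinates

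$$\tilde F=\Big(\mathbb E_nF,\ \big(\sqrt{\lambda_n/(2N_n)}\ \partial_{n,\alpha}F\big)_{\alpha\in[N_n]}\Big).$$

We have $(\mathsf RF)|_{a_n=\alpha}=\mathsf R\mathbb E_nF+\lambda_n\mathsf R\partial_{n,\alpha}F$, and the last term has mean zero in $\alpha$. So (9) gives

$$\mathbb E|\mathsf RF|^p\le\mathbb E|\mathsf R\tilde F|^p+(2p\lambda_n)^p\,\mathbb E_\alpha\mathbb E|\mathsf R\partial_{n,\alpha}F|^p.$$

By (8), applied to each $\partial_{I,\alpha}F$ with $n\notin I$, the function $\tilde F$ satisfies the hypothesis with constant $M$. Each $\partial_{n,\alpha}F$ satisfies it with constant $2r_nM$. By induction, the right side is at most

$$M^{p-2}\Big(\|\mathbb E_nF\|_\lambda^2+\big(\tfrac{\lambda_n}2+(2p\lambda_n)^p(2r_n)^{p-2}\big)\,\mathbb E_\alpha\|\partial_{n,\alpha}F\|_\lambda^2\Big).$$

Moreover,

$$(2p\lambda_n)^p(2r_n)^{p-2}=4p^2\lambda_n^2(4p\lambda_nr_n)^{p-2}\le\lambda_n\cdot\tfrac p4\cdot4^{2-p}\le\tfrac{\lambda_n}2.$$

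Together with (8), this proves (10).

**Step 3: an extremal restriction.** Among the finitely many functions $f|_{a_I=\alpha}/r^I$, choose one, $F$, with the largest norm $M=\|F\|_\lambda$. By assumption, $0\le F\le e^B$ and $\mathbb EF\le1$.

For a set $I$ of remaining coordinates,

$$\partial_{I,\alpha}F=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E_{I\setminus I'}\big(F|_{a_{I'}=\alpha_{I'}}\big).$$

By (8), averaging does not increase the norm. By the choice of $F$, the term indexed by $I'$ therefore has norm at most $Mr^{I'}\le Mr^I$. So (10) applies and gives $\|\mathsf RF\|_p\le M$. By Hölder's inequality,

$$M^2=\langle F,\mathsf RF\rangle\le\|F\|_{p/(p-1)}\,M\le\|F\|_\infty^{1/p}\|F\|_1^{1-1/p}M\le e^{B/p}M.$$

Hence $\|f\|_\lambda\le M\le e^{B/p}$. □

## D Proof of Theorem 2

*Proof of (a).* Enumerate branch $i$ as $f_{i,1},\dots,f_{i,N_i}$, with repetitions if needed, and take an optimal dropout rule. The prior draws $(J,\pi)$ from this rule, and then draws $a_i$ uniformly and independently for $i\in J$. It outputs the classifier $x\mapsto\pi\big((f_{i,a_i}(x))_{i\in J}\big)$.

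The posterior of $h$ draws $(J,\pi)$ in the same way but uses the true indices. By the chain rule and data processing, its divergence is at most $\mathbb E\sum_{i\in J}b_i$.

If $yh(x)>\gamma$, the vector $z$ of branch outputs lies in $\mathcal Z$ and $y=\operatorname{sign}g(z)$. The posterior therefore errs on $(x,y)$ with probability at most $\varepsilon$. □

*Proof of (b).* Write $\bar q=q_\varepsilon(\mathbf b)$. By (a), $\kappa_\varepsilon\le\bar q$. Fix $\kappa\in(\kappa_\varepsilon,\bar q+1]$, and a prior $P$ whose worst-case cost is less than $\kappa$. Set

$$\eta_0=\frac\eta3,\quad B_0=\frac{\bar q+2}{\eta_0},\quad B=\frac{\bar q+3}{\eta_0},\quad p=\frac{2B}{\eta_0^2},\quad r_i=\max\{1,N_ie^{-\Delta}\},\quad\lambda_i=\frac{s-1}{N_i-1}.$$

Then $e^\Delta=16ps$ and $\ln r_i=(b_i-\Delta)_+$. Since $\lambda_i\le s/N_i$, we have $p\lambda_ir_i\le1/16$ whenever $r_i>1$.

Fix a distribution $\mu$ on $\mathcal Z$. We will construct a dropout rule with $\mathbb E\ln r^J\le\kappa+2$ and error at most $\varepsilon+\eta$ under $\mu$.

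**The hard distributions.** Call a table *balanced* if it takes each value of $\Sigma$ equally often. For $a\in\Omega=\prod_i[N_i]$, define $\mathcal D_a$ as follows. Draw $z\sim\mu$ and set $y=\operatorname{sign}g(z)$. Then draw the tables independently and uniformly among balanced tables with $T_i(a_i)=z_i$.

Since $L_{\mathcal D_a,\gamma}(h_a)=0$, there is a posterior $Q_a$ with error at most $\varepsilon$ and $\mathrm{KL}(Q_a\|P)\le\kappa$.

Draw $a$ from the uniform law $U$ on $\Omega$. Given $a$, draw $\phi\sim Q_a$ and $(z,T)$ independently. Then $z$ is independent of $(a,\phi)$, and $\mathbb P[\phi(T)\ne y]\le\varepsilon$. If $\nu_\phi$ denotes the law of $a$ given $\phi$, then

$$\mathbb E_\phi\,\mathrm{KL}(\nu_\phi\|U)=I(a;\phi)\le\mathbb E_a\,\mathrm{KL}(Q_a\|P)\le\kappa. \tag{11}$$

**Partitioning.** Fix $\phi$ and write $\nu=\nu_\phi$. Start with $\Omega_1=\{a:\nu(a)\le e^{B_0}U(a)\}$. While $\delta_j=\nu(\Omega_j)$ exceeds $\eta_0$, choose an inclusion-maximal set $J_j\subseteq[k]$ for which some assignment $\alpha_j$ satisfies

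$$\nu(V_j)\ge\delta_j\prod_{i\in J_j}\frac{r_i}{N_i},\qquad\text{where }V_j=\{a\in\Omega_j:a_{J_j}=\alpha_j\}. \tag{12}$$

The empty set qualifies, so such a choice exists. Put $\Omega_{j+1}=\Omega_j\setminus V_j$. Each piece is nonempty, so the process stops. Let $V_0$ be the complement in $\Omega$ of all the pieces.

The partition has three properties.

*The remainder is small.* We have $\mathbb E_\nu(\ln(\nu/U))_+\le\mathrm{KL}(\nu\|U)+1/e$. Markov's inequality and (11) give

$$\mathbb P[a\in V_0]\le\eta_0+\frac{\kappa+1}{B_0}\le2\eta_0.$$

*The fixed coordinates are paid for.* Since $U(V_j)\le\prod_{i\in J_j}N_i^{-1}$, inequality (12) gives $\nu(V_j)/U(V_j)\ge\delta_jr^{J_j}$. By data processing,

$$\mathrm{KL}(\nu\|U)\ge\sum_{j\ge1}\nu(V_j)\ln r^{J_j}+\sum_{j\ge1}(\delta_j-\delta_{j+1})\ln\delta_j+\nu(V_0)\ln\nu(V_0).$$

The second sum is at least $\int_0^1\ln t\,dt=-1$, and the last term is at least $-1/e$. Therefore

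$$\mathbb E_\phi\sum_{j\ge1}\nu_\phi(V_j)\ln r^{J_j}\le\kappa+2. \tag{13}$$

*The other coordinates are spread.* For $j\ge1$, let $f$ be the density of $(a_i)_{i\notin J_j}$ under $\nu(\cdot\mid V_j)$, relative to the uniform law. By (12), $f\le e^{B_0}/\delta_j\le e^B$. Maximality of $J_j$ gives $\mathbb E[f\mid a_I]\le r^I$ for all $I$ disjoint from $J_j$.

Also, $J_j$ contains every $i$ with $r_i=1$. Otherwise we could extend it by fixing the most likely value of $a_i$. Hence Lemma 4 applies to $f$.

**Replacing tables.** Condition on $\phi$, on $z$, and on $a\in V_j$ with $j\ge1$. The tables with $i\in J_j$ are uniform among balanced tables with $T_i(\alpha_{j,i})=z_i$, and they are independent of the others. Relative to uniform balanced tables, the others have joint density

$$Y(T)=\mathbb E_a\Big[f(a)\prod_{i\notin J_j}s\,\mathbf 1[T_i(a_i)=z_i]\Big],$$

where $a$ is now uniform on the remaining coordinates.

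For a uniform balanced table, $s^2\,\mathbb P[T_i(a_i)=T_i(a_i')=z_i]$ equals $s=1+\lambda_i(N_i-1)$ if $a_i=a'_i$. Otherwise it equals $(N_i-s)/(N_i-1)=1-\lambda_i$. This is the kernel of the $i$th factor of $\mathsf R$. By Lemma 4,

$$\mathbb EY^2=\langle f,\mathsf Rf\rangle\le e^{\eta_0^2}.$$

These tables are therefore within total variation distance $\frac12\sqrt{e^{\eta_0^2}-1}\le\eta_0$ of uniform balanced tables, for every $z$.

**The dropout rule.** Draw $(a,\phi)$ as above. If $a\in V_0$, keep no branches and output $1$. If $a\in V_j$ with $j\ge1$, keep $J=J_j$ and read $z_J$. Draw uniform balanced tables, subject to $T_i(a_i)=z_i$ only for $i\in J$, and output $\phi(T)$. The randomness used for the tables can be drawn in advance, so this is a distribution over pairs $(J,\pi)$.

By (13), its cost is at most $\kappa+2$. Its error under $\mu$ is at most $\varepsilon+2\eta_0+\eta_0=\varepsilon+\eta$.

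Rules of cost at most $\kappa+2$ form a compact convex set, and the error is bilinear in the rule and $\mu$. By the minimax theorem, one such rule has error at most $\varepsilon+\eta$ at every $z\in\mathcal Z$. Letting $\kappa\downarrow\kappa_\varepsilon$ proves (5). □

## E Proofs of the corollary and examples

We use one observation twice. Suppose that $z,z'\in\mathcal Z$ have opposite signs under $g$. A rule with error $\varepsilon$ must keep a coordinate where they differ with probability at least $1-2\varepsilon$. Indeed, a pair $(J,\pi)$ that keeps no such coordinate is wrong on one of them.

*Proof of Corollary 1.* The upper bound is Theorem 2(a). For the lower bound, write $q_t=q_t(1,\dots,1)$. The observation gives $q\ge1-2\varepsilon$.

The function $t\mapsto q_t$ is nonincreasing, and it is convex because rules can be mixed. A majority vote over $n_\varepsilon$ independent runs gives $q_{\varepsilon/2}\le n_\varepsilon q$, where $n_\varepsilon$ depends only on $\varepsilon$. By convexity,

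$$q-q_{\varepsilon+\eta}\le\frac{2\eta}\varepsilon(q_{\varepsilon/2}-q)\le\frac{2\eta\,n_\varepsilon}{\varepsilon}\,q.$$

Take $\eta=1/(b+2)$ in (5). Then

$$\kappa_\varepsilon\ge q_{\varepsilon+\eta}\,b-q\Delta-2\ge q\Big(b-\frac{2n_\varepsilon}\varepsilon-\Delta-\frac2{1-2\varepsilon}\Big).$$

Since $\Delta=\ln\big(864s(qb+3)(b+2)^3\big)$, this gives (6). □

*Proof of Table 2.* For the $j$th largest entry, each coordinate $i$ has two inputs of opposite sign that differ only at $i$. By the observation, $\mathbb E|J|\ge(1-2\varepsilon)k$. Equality is attained by keeping everything with probability $1-2\varepsilon$ and flipping a coin otherwise.

For the mean, we recall the standard sampling argument. The upper bound follows from Hoeffding's inequality, or from keeping all branches. For $k<32$, the lower bound follows from $q\ge1-2\varepsilon$.

For $k\ge32$, let $w=\lfloor(\frac12+\gamma)k\rfloor+1$, and compare uniformly random strings of weights $w$ and $k-w$. Reveal $n\le k/8$ fixed coordinates one at a time. At each step, the two conditional probabilities of a one lie in $[3/32,29/32]$ and differ by at most $3(\gamma+1/k)$. By the chain rule, the two laws of the revealed bits have divergence $O(n(\gamma+1/k)^2)$.

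By Pinsker's inequality, their total variation distance is at most $\frac12-\varepsilon$ whenever $n\le n_0=c_\varepsilon\min\{k,\gamma^{-2}\}$, for a small $c_\varepsilon>0$. A rule with error $\varepsilon$ distinguishes the two laws with advantage at least $1-2\varepsilon$. Hence $\mathbb P[|J|>n_0]\ge\frac12-\varepsilon$, and $q\ge(\frac12-\varepsilon)n_0$. □
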